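# Pooling Instead of Shuffling: How Much Weight Permutation Symmetry Can Save in a Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Ji and Xiang proposed exploiting the permutation symmetry of neural networks by shuffling the output of the Gaussian mechanism. We ask how much *any* $(\varepsilon,\delta)$-differentially private mechanism can gain from this symmetry. The setting is a single release of $m$ neurons with $n$ weights each, of total norm at most $R$ and bounded $\ell_2$-sensitivity. Error is measured up to a permutation of the neurons. Let $\sigma$ be the noise level of the Gaussian mechanism. For $n\ne2$ the minimax error is, within universal constants,
$$\min\Big\{R,\ \sigma\sqrt{mn},\ R^{\frac n{n+2}}\sigma^{\frac2{n+2}}\ln^{\frac1{n+2}}\!\big(e+m(\sigma/R)^{\frac{2n}{n+2}}\big)\Big\}.$$
For $n=2$ our bounds differ by a factor $O(\ln(e+m))$. We assume $\varepsilon\le1$ and $\delta\le\min\{\varepsilon^2,e^{-10}\}$, and the lower bound requires the displayed quantity to exceed a constant times $\sigma\sqrt{\ln(1/\delta)}$. For fixed $n$, symmetry can therefore reduce the error by a power of $m$. We obtain this saving by adding noise to invariant features, and we show that no post-processing of the shuffled Gaussian saves more than a polylogarithmic factor. For the permutation groups of standard Transformers, no private mechanism saves more than a constant factor.

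## I. Introduction

Differentially private stochastic gradient descent (DPSGD) [1] adds Gaussian noise to every weight, so the error of each update grows with the size of the model. However, reordering the neurons of a hidden layer leaves the computed function unchanged. An accurate release only needs to be close to *some* reordering of the true weights.

Yang, Ji and Xiang [16] brought this freedom into DPSGD. They permute the noisy weights at random. Using a lognormal approximation, they argue that for a norm-bounded query in dimension $d$ the noise variance can then fall to $O(1/\log d)$. That guarantee cannot hold, because the sum of the coordinates survives every permutation (Theorem 3). Their underlying question remains: how much accuracy is the symmetry worth to the best private mechanism?

A toy example shows that it is worth something. Suppose that $w$ neurons coincide. Moving all of them by $1/\sqrt w$ changes the weight matrix by one unit, so their common position should need noise of only $\sigma/\sqrt w$. The shuffled Gaussian instead scatters each of them by $\sigma$, and nearby clusters blur together. We therefore pool nearby neurons first and add noise afterwards. The difficulty is that one record can move every neuron at once, so counts of neurons in cells have very large sensitivity. We use square roots of smoothed counts, which are Lipschitz in the weights, and release them at several resolutions.

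Our contributions are as follows. All concern one release, under the assumptions on $\varepsilon,\delta$ in the abstract.

- First, we determine the minimax error up to universal constants for $n\neq2$, and up to a logarithm for $n=2$, whenever the rate exceeds a constant times $\sigma\sqrt{\ln(1/\delta)}$ (Theorem 1). For $n\ne2$ the largest saving in this range has order $(m/\ln(e+m))^{1/(n+2)}$.
- Second, a symmetry group with at most $2^{d/10}$ elements saves only a constant factor once $d\ge3\ln(1/\delta)$, whatever the public starting weights (Theorem 2). This covers the Transformer permutations of [16].
- Finally, for $R$ at least the sensitivity, the shuffled Gaussian needs the full Gaussian noise, and no post-processing of it saves more than $O(\sqrt n\ln^3m)$ (Theorem 3).

For example, take $d$ freely permutable scalar weights and $R=\sigma\sqrt d$, with $\varepsilon,\delta$ fixed and $d$ large. The optimal error is $\Theta(\sigma d^{1/6}\ln^{1/3}d)$, while the shuffled Gaussian has error $\Omega(\sigma d^{1/2}/\ln^3d)$.

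## II. Related Work

**Unlabeled scalars.** Hay et al. [8] release an unlabeled histogram by sorting, adding noise and projecting. Manurangsi [11] gives tight bounds for that problem, which has integer entries and $\ell_1$-sensitivity. Our mechanism for $n=1$ follows the recipe of [8] with Gaussian noise and a projection in the spirit of [12]. Sorting is not available for $n\ge2$.

**Private measures.** Boedihardjo, Strohmer and Vershynin [3], and He, Vershynin and Zhu [9], release point clouds with small 1-Wasserstein error by multiscale mechanisms. There, adjacent clouds differ in one point, whereas here they may differ in all points. For pure metric privacy, [4] relates the optimal error to metric entropy. To our knowledge, the minimax error under $\ell_2$-sensitivity and approximate privacy was not known for the problem studied here.

**Borrowed techniques.** Our transport bound adapts the dyadic argument of [5, 7] to overlapping cells. That smoothing turns Wasserstein distance into Hellinger distance is known for the heat flow [10], and Lemma 2 is a spline version of this fact. Using group privacy to obtain the dependence on $\delta$ is due to Steinke and Ullman [14]. The second part of Theorem 3 adapts the moment-matching lower bound of Rigollet and Weed [13] for uncoupled isotonic regression.

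## III. Preliminaries

All norms are Euclidean (Frobenius). The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, which in particular do not depend on $n$.

### A. Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in O]\le e^\varepsilon\Pr[\mathcal M(X')\in O]+\delta$ for all events $O$ and all datasets that differ by adding or removing one record. Throughout,
$$0<\varepsilon\le1,\qquad 0<\delta\le\min\{\varepsilon^2,e^{-10}\},\qquad r=\ln(1/\delta).$$
For datasets that differ by $q$ records, iterating the definition gives
$$\Pr[\mathcal M(X)\in O]\le e^{q\varepsilon}\big(\Pr[\mathcal M(X')\in O]+\delta/\varepsilon\big).\tag{1}$$

Fix a sensitivity $c>0$. Let $\sigma$ be the least standard deviation for which $\mathcal N(0,\sigma^2)$ and $\mathcal N(c,\sigma^2)$ satisfy the $(\varepsilon,\delta)$ inequalities. Adding $\mathcal N(0,\sigma^2I)$ to any query of $\ell_2$-sensitivity at most $c$ is $(\varepsilon,\delta)$-DP [2]. By [6, Theorem A.1],
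$$\sigma\le c\sqrt{2\ln(1.25/\delta)}/\varepsilon\le1.5\,c\sqrt r/\varepsilon.\tag{2}$$

### B. Error up to Symmetry

We use the query of [16, Algorithm 1]. A dataset $X$ is a finite collection of vectors in $\mathbb R^d$ of norm at most $c$, such as clipped gradients. The query $f(X)$ is their sum, clipped to norm $R$ (called $c'$ in [16]). It has sensitivity at most $c$ and takes every value in the ball of radius $R$. Our upper bounds apply to every query with these bounds on norm and sensitivity.

**Definition 1.** For a finite group $G$ of orthogonal matrices, let $\operatorname{dist}_G(x,y)=\min_{g\in G}\|gx-y\|$. When $d=mn$ and $G$ permutes the $m$ rows of a matrix in $\mathbb R^{m\times n}$, we write $\operatorname{dist}$ and set
$$\mathrm{Err}=\inf_{\mathcal M\ (\varepsilon,\delta)\text{-DP}}\ \sup_X\ \mathbb E\operatorname{dist}\big(\mathcal M(X),f(X)\big).$$

A row collects all the weights of one neuron. The case $n=1$ is the full coordinate shuffle analyzed in [16]. Returning zero or using the Gaussian mechanism gives
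$$\mathrm{Err}\le\min\{R,\sigma\sqrt{mn}\}.\tag{3}$$
The *saving* is the right side of (3) divided by the error achieved.

### C. Estimation in Gaussian Noise

We need two standard facts about least squares.

**Lemma 1.** *Let $Y=z+\tau Z$ with $Z\sim\mathcal N(0,I_K)$, and let $\hat z$ be a nearest point to $Y$ in a set $S$.*

*(a) If $S$ is finite, then $\mathbb E\|\hat z-z\|^2\lesssim\min_{u\in S}\|u-z\|^2+\tau^2\ln(2|S|)$.*

*(b) If $S$ consists of the vectors with at most $s\le K$ nonzero entries and $z\in S$, then $\mathbb E\|\hat z-z\|^2\lesssim\tau^2s\ln(eK/s)$.*

*Proof.* For $u\in S$ we have $\|\hat z-u\|^2\le2\langle Y-u,\hat z-u\rangle$. Hence
$$\|\hat z-u\|\le2\|z-u\|+2\tau\sup_{v\in S\setminus\{u\}}\frac{|\langle Z,v-u\rangle|}{\|v-u\|}.$$
In (a) the supremum is over fewer than $|S|$ standard Gaussians. In (b), with $u=z$, it is at most the largest norm of $Z$ on a set of at most $2s$ coordinates. Gaussian concentration and a union bound finish both cases. ∎

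## IV. Methodology

### A. The Optimal Error

Define
$$\Lambda=\ln\!\big(e+m(\sigma/R)^{\frac{2n}{n+2}}\big),\qquad T=R^{\frac n{n+2}}\sigma^{\frac2{n+2}}\Lambda^{\frac1{n+2}},\qquad\mathcal R=\min\{R,\sigma\sqrt{mn},T\}.$$

**Theorem 1 (Minimax error).** *Let $m,n\ge1$ and $R>0$.*

*(i) If $n\ne2$, then $\mathrm{Err}\lesssim\mathcal R$. If $n=2$, then $\mathrm{Err}\lesssim\mathcal R\ln(e+m)$.*

*(ii) There is a universal constant $C_0$ such that, for every $n$, $\mathrm{Err}\gtrsim\mathcal R$ whenever $\mathcal R\ge C_0\sigma\sqrt r$.*

Part (i) is proved in Section V and Appendix A, and part (ii) in Section VI. Both use the parameter $k_*=(R^2/(\sigma^2\Lambda))^{n/(n+2)}$, which plays the role of the number of clusters that can be resolved at each scale. It satisfies
$$T^2=\sigma^2k_*\Lambda=R^2k_*^{-2/n},\qquad\Lambda\le\ln(e+m/k_*)\le2\Lambda.\tag{4}$$
The inequalities hold because $(R/\sigma)^{2n/(n+2)}$ lies between $k_*$ and $k_*\Lambda$.

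**Corollary 1.** *Under the condition in (ii), the optimal saving is $O\big((m/\ln(e+m))^{1/(n+2)}\big)$. For $n\ne2$, a saving of this order is achieved at $R=\sigma\sqrt{mn}$.*

The calculation is in Appendix B.

### B. Pooled Features

We assign each neuron smoothly to a shell according to its norm, and then to a cell of a grid scaled to that shell.

**Shells.** Let $\rho_i=2^iR/\sqrt m$ for $i\ge0$. Define functions $\chi_i$ on $\mathbb R^n$ as follows. If $\|v\|\le\rho_0$, set $\chi_0(v)=1$. If $\rho_i\le\|v\|\le\rho_{i+1}$, set
$$(\chi_i(v),\chi_{i+1}(v))=(\cos\omega,\sin\omega),\qquad\omega=\tfrac\pi2(\|v\|/\rho_i-1).$$
All other values are zero, so $\sum_i\chi_i^2=1$. If $\chi_i(v)>0$, then $\|v\|<2\rho_i$, and also $\|v\|>\rho_i/2$ unless $i=0$. Therefore, for a matrix $x$ with rows $x_k$ and $\|x\|\le R$,
$$\sum_{k,i}\rho_i^2\chi_i(x_k)^2\le5R^2,\qquad\#\{k:\chi_i(x_k)>0\}\le4^{1-i}m.\tag{5}$$

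**Cells.** Let $B$ be the quadratic B-spline supported on $[0,3]$. At a point with fractional part $t$, the only integer translates of $B$ that can be nonzero take the values
$$t^2/2,\qquad 1/2+t-t^2,\qquad(1-t)^2/2.\tag{6}$$
These sum to one. The spline satisfies the refinement identity
$$B(t)=\tfrac14\sum_{l=0}^3\tbinom3lB(2t-l).\tag{7}$$
Put $\beta(v)=\prod_{l=1}^nB(v_l)$ and $h_{ij}=2^{-j}\rho_i/\sqrt n$. At resolution $j\ge0$, a neuron $v$ defines a probability distribution on pairs $(i,a)$ with $a\in\mathbb Z^n$:
$$p_j(i,a\mid v)=\chi_i(v)^2\,\beta(v/h_{ij}-a).$$
If this probability is positive, then $v$ lies in the cube $h_{ij}(a+[0,3]^n)$, whose diameter is $3\cdot2^{-j}\rho_i$.

**Definition 2 (Pooled features).** The vector $\Phi_j(x)$ has coordinates
$$\Phi_j(x)_{i,a}=h_{ij}\Big(\sum_{k=1}^mp_j(i,a\mid x_k)\Big)^{1/2}.$$
We keep only the finitely many coordinates that can be nonzero when $\|x\|\le R$.

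These features are invariant under row permutations. By (5),
$$\|\Phi_j(x)\|\le2^{-j}R\sqrt{5/n}.\tag{8}$$

**Lemma 2 (Sensitivity).** $\|\Phi_j(x)-\Phi_j(y)\|\le4\operatorname{dist}(x,y)$.

*Proof.* The square root of each function in (6) has squared derivative at most $1/2$. So $t\mapsto(\sqrt{B(t-a)})_{a\in\mathbb Z}$ is a curve of unit vectors with squared speed at most $3/2$.

The unit vector $e(v)=(\sqrt{\beta(v-a)})_{a\in\mathbb Z^n}$ is a tensor product of $n$ such curves. Its partial derivatives are orthogonal to one another and to $e(v)$. Hence $\|\partial_ue\|^2\le3/2$ almost everywhere, for every unit direction $u$.

Let $\psi(v)=\big(h_{ij}\chi_i(v)\,e(v/h_{ij})\big)_i$. Almost everywhere,
$$\|\partial_u\psi\|^2\le\sum_ih_{ij}^2(\partial_u\chi_i)^2+\tfrac32\sum_i\chi_i^2\le\pi^2+\tfrac32<16.$$
For the middle step, when $\rho_i\le\|v\|\le\rho_{i+1}$ the first sum is at most $\rho_{i+1}^2(\pi/(2\rho_i))^2=\pi^2$. Since $\psi$ is locally Lipschitz, it is 4-Lipschitz.

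The coordinate $\Phi_j(x)_{i,a}$ is the norm of the vector $(\psi(x_k)_{i,a})_{k\le m}$. The reverse triangle inequality gives
$$\|\Phi_j(x)-\Phi_j(y)\|^2\le\sum_k\|\psi(x_k)-\psi(y_k)\|^2\le16\|x-y\|^2.$$
Now minimize over permutations of the rows of $x$. ∎

### C. Recovering the Weights from the Features

**Lemma 3 (Transport bound).** *If $\|x\|,\|y\|\le R$ and $L\ge0$ is an integer, then*
$$\operatorname{dist}(x,y)^2\lesssim4^{-L}R^2+\sqrt n\,R\sum_{j=0}^L2^{-j}\|\Phi_j(x)-\Phi_j(y)\|.$$

*Proof.* Give each row unit mass. By Birkhoff's theorem, it suffices to find a fractional matching between the rows of $x$ and $y$ whose total squared length satisfies the bound.

Set $P(b,a)=\prod_l\frac14\binom3{b_l-2a_l}$, with out-of-range binomial coefficients equal to zero. Then $\sum_aP(b,a)=1$, and (7) gives
$$p_j(i,a\mid v)=\sum_bp_{j+1}(i,b\mid v)P(b,a).$$
Spread the mass of each row $v$ according to $p_L(\cdot\mid v)$. Move it through resolutions $L-1,\dots,0$ by the Markov kernel $P$, keeping $i$ fixed. Let $\mu_j$ and $\nu_j$ be the total mass distributions of $x$ and $y$ at resolution $j$.

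At each resolution and each state $(i,a)$, match as much of the unmatched $x$-mass with unmatched $y$-mass as possible. Mass matched earlier contributes equally to $\mu_j$ and $\nu_j$. The mass left unmatched at the state is therefore exactly $|\mu_j-\nu_j|(i,a)$.

Two rows matched at a state lie in its cube, so the cost per unit mass is at most $9\cdot4^{-j}\rho_i^2$. There are three contributions.

- At resolution $L$ the total cost is at most $45\cdot4^{-L}R^2$, by (5).
- At resolution $j<L$, the mass matched in shell $i$ is at most $\sum_a|\mu_{j+1}-\nu_{j+1}|(i,a)$.
- Mass left after resolution $0$ is matched arbitrarily. Since $\|v-v'\|^2\le2\|v\|^2+2\|v'\|^2$, each unit in shell $i$ is charged at most $8\rho_i^2$.

Using $4^{-j}\rho_i^2=nh_{ij}^2$, we obtain
$$\operatorname{dist}(x,y)^2\le45\cdot4^{-L}R^2+36n\sum_{j=0}^L\sum_{i,a}\big|\Phi_j(x)_{i,a}^2-\Phi_j(y)_{i,a}^2\big|.$$
By Cauchy–Schwarz, the inner sum is at most $\|\Phi_j(x)-\Phi_j(y)\|\,\|\Phi_j(x)+\Phi_j(y)\|$. Apply (8). ∎

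## V. The Pooled Gaussian Mechanism

### A. The Algorithm

For $n\ge2$ and an integer $L\ge0$, let
$$\sigma_j=8\sigma\,2^{(L-j)/4}\quad(n\ge3),\qquad\sigma_j=4\sigma\sqrt{L+1}\quad(n=2).$$

**Algorithm 1 (Pooled Gaussian).** The input is $x=f(X)$.

1. For $j=0,\dots,L$, compute $Y_j=\Phi_j(x)+\sigma_jZ_j$, with independent standard Gaussian vectors $Z_j$.
2. In each shell $i$ of $Y_j$, keep the $s_i=\lfloor3^n4^{1-i}m\rfloor$ entries of largest magnitude (all entries, if there are fewer). Set the rest to zero, and call the result $\hat\Phi_j$.
3. Return a matrix $\hat x$ with $\|\hat x\|\le R$ that minimizes $\sum_j2^{-j}\|\Phi_j(\hat x)-\hat\Phi_j\|$.

Only step 1 touches the data. We make no claim about the running time of step 3.

### B. Privacy and Error

*Proof of Theorem 1(i) for $n\ge2$.*

**Privacy.** Both choices of noise satisfy $\sum_j16/\sigma_j^2\le1/\sigma^2$. By Lemma 2, the query $(\sigma\Phi_j(f(X))/\sigma_j)_j$ has sensitivity at most $c$. Step 1 is a rescaling of the Gaussian mechanism for this query, so the algorithm is $(\varepsilon,\delta)$-DP.

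**Estimating the features.** Consider a coordinate $(i,a)$ of $\Phi_j$. The cube $h_{ij}(a+[0,1]^n)$ lies in the ball of radius $5\rho_i$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so each shell has at most $K_j=21^n2^{jn}$ coordinates. Each row contributes to at most $3^n$ of them. By (5), at most $s_i$ are nonzero.

By Lemma 1(b), the expected squared error in shell $i$ is $O(\sigma_j^2s\ln(eK_j/s))$ with $s=\min\{s_i,K_j\}$. There are $O(\ln(e+m2^{-jn}))$ shells with $s_i\ge K_j$. Beyond these, the bound on $s_i$ decreases geometrically, so the remaining shells contribute $O(\sigma_j^2K_j)$ in total. Thus
$$\mathbb E\|\hat\Phi_j-\Phi_j(x)\|^2\lesssim\sigma_j^2\,21^n2^{jn}\ln(e+m2^{-jn}).$$

Since $x$ is a candidate in step 3,
$$\sum_j2^{-j}\|\Phi_j(\hat x)-\Phi_j(x)\|\le2\sum_j2^{-j}\|\hat\Phi_j-\Phi_j(x)\|.$$
With $\eta=2^{-L}$, Lemma 3 now gives
$$\mathbb E\operatorname{dist}(\hat x,x)^2\lesssim\eta^2R^2+\sqrt n\,21^{n/2}R\sum_{j=0}^L\sigma_j2^{j(n/2-1)}\sqrt{\ln(e+m2^{-jn})}.\tag{9}$$

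**Choosing the resolution.** By (3), we may assume $T\le\sigma\sqrt{mn}$ and $T\le R/50$. By (4), these imply $k_*\le mn$ and $50k_*^{-1/n}\le1$. Choose $L$ with
$$25k_*^{-1/n}\le\eta<50k_*^{-1/n}.$$
Then $\eta R\asymp T$. Writing $l=L-j$, we also get from (4)
$$\ln(e+m2^{-jn})\le ln\ln2+n\ln50+2\Lambda\lesssim n(1+l)\Lambda.$$

Suppose $n\ge3$. Then $\sigma_j2^{j(n/2-1)}\le8\sigma\eta^{1-n/2}2^{-l/4}$, so the series in (9) converges geometrically. The ratio of the second term of (9) to the first is at most a constant times
$$n\,21^{n/2}\,\eta^{-1-n/2}\,\frac{\sigma\sqrt\Lambda}R\le n\Big(\frac{21}{25}\Big)^{n/2}k_*^{\frac{n+2}{2n}}\frac{\sigma\sqrt\Lambda}R=n\Big(\frac{21}{25}\Big)^{n/2}\lesssim1.$$
Hence the expected squared error is $O(T^2)$.

Suppose $n=2$. The second term of (9) is $O((L+1)^2\sigma R\sqrt\Lambda)=O((L+1)^2T^2)$. Since $2^L\le\sqrt{k_*}\le\sqrt{2m}$, we have $L+1\lesssim\ln(e+m)$.

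In both cases Jensen's inequality gives the stated bound on the expected error. ∎

## VI. Lower Bounds

### A. A Reconstruction Bound

**Lemma 4.** *Let $u_1,\dots,u_D$ be orthonormal, with $D\ge3r$, and let $0<h\le\sigma/21$. Suppose that $x_\theta=x_0+h\sum_l\theta_lu_l$ has norm at most $R$ for every $\theta\in\{\pm1\}^D$. Then there are datasets $X_\theta$ with $f(X_\theta)=x_\theta$ that have the following property.*

*Let $\theta$ be uniform and let $Y=\mathcal M(X_\theta)$, where $\mathcal M$ is $(\varepsilon,\delta)$-DP. Let $g$ be a random variable with at most $2^{D/10}$ values, possibly depending on $\theta$ and $Y$. Then every estimate $\hat\theta=\hat\theta(Y,g)\in\{\pm1\}^D$ satisfies*
$$\mathbb E\|x_{\hat\theta}-x_\theta\|\ge h\sqrt D/40.$$

*Proof.* Split the coordinates into blocks of size $t=\lceil2r\rceil\le2.1r$, with at most one shorter block. Let $q=\lceil h\sqrt t/c\rceil$. The dataset $X_\theta$ contains fixed records that sum to $x_0$. For each block $I$, it also contains $q$ equal records that sum to $h\sum_{l\in I}\theta_lu_l$. By (2) and $r\ge10$,
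$$q\varepsilon\le\sqrt{2.1}\,r/14+1\le r/4.$$

Fix a full block $I$ and condition on the signs outside it. Let $S(Y)$ be the set of values of $\theta_I$ with posterior probability at least $2^{-t/2}$. Then $|S(Y)|\le2^{t/2}$. Removing the $q$ records of this block makes the output independent of $\theta_I$. Apply (1) and average over $\theta_I$:
$$\Pr[\theta_I\in S(Y)]\le\delta^{-1/4}\big(2^{-t/2}+\delta/\varepsilon\big)\le2\delta^{1/4}<1/6.$$
Measuring entropy in bits, it follows that $H(\theta_I\mid Y,\theta_{I^c})\ge5t/12$. The full blocks cover at least $D/2$ coordinates, so the chain rule gives $H(\theta\mid Y)\ge D/5$.

Let $p$ be the expected fraction of wrong signs in $\hat\theta$, and let $H_2$ be the binary entropy. Subadditivity and concavity give
$$H(\theta\mid Y)\le H(g)+H(\theta\mid\hat\theta)\le D/10+DH_2(p).$$
So $H_2(p)\ge1/10$, which forces $p\ge1/80$. If $\Delta$ signs are wrong, then $\|x_{\hat\theta}-x_\theta\|=2h\sqrt\Delta\ge2h\Delta/\sqrt D$. Take expectations. ∎

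### B. Neuron Permutations

*Proof of Theorem 1(ii).* We place clusters of equal neurons at many scales. Fix an integer $1\le k\le m$ and set
$$J=\lfloor\log_{16}(1+15m/k)\rfloor,\qquad h=\frac1{21}\min\Big\{\sigma,\frac R{\sqrt{nJ}\,k^{1/2+1/n}}\Big\},\qquad\rho=4h\sqrt n\,k^{1/n}.$$
Note that $J\ge1$ and $J\asymp\ln(e+m/k)$. By a volume argument, the ball of radius $\rho$ in $\mathbb R^n$ contains points $a_1,\dots,a_k$ at mutual distance at least $4h\sqrt n$.

For $0\le i<J$ and $1\le l\le k$, take signs $\theta_{il}\in\{\pm1\}^n$. Give the matrix $x_\theta$ exactly $16^i$ rows equal to
$$4^{-i}(4\rho e_1+a_l+h\theta_{il}),$$
where $e_1$ is the first coordinate vector. This uses $k(16^J-1)/15\le m$ rows, and the other rows are zero. The family has the form in Lemma 4, with $D=nkJ$.

Since $h\sqrt n\le\rho/4$, rows at scale $i$ have norm between $2.75\rho4^{-i}$ and $5.25\rho4^{-i}$. In particular, $\|x_\theta\|\le5.25\rho\sqrt{kJ}\le R$.

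We claim that $\operatorname{dist}(x_\theta,x_{\theta'})=\|x_\theta-x_{\theta'}\|$. A row of $x_\theta$ at scale $i$ is within $2h\sqrt n\,4^{-i}$ of the corresponding row of $x_{\theta'}$. It is at least that far from the other clusters of $x_{\theta'}$ at the same scale. It is at least $\rho4^{-i}$ from all other scales and from zero. So the identity matches every row to a nearest row, which proves the claim.

Given the output $Y$, let $\hat\theta$ minimize $\operatorname{dist}(Y,x_{\hat\theta})$. By the claim, $\|x_{\hat\theta}-x_\theta\|\le2\operatorname{dist}(Y,x_\theta)$. If $D\ge3r$, Lemma 4 gives
$$\mathrm{Err}\ge\frac{h\sqrt D}{80},\qquad\text{where}\quad h^2D\asymp\min\big\{\sigma^2nk\ln(e+m/k),\ R^2k^{-2/n}\big\}.$$

Using (4), we choose $k$ so that $h^2D\gtrsim\mathcal R^2$.

- If $1\le k_*\le m$, take $k=\lfloor k_*\rfloor$. Both terms are $\gtrsim T^2$.
- If $k_*>m$, take $k=m$. The terms are at least $\sigma^2mn$ and $T^2$, respectively.
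- If $k_*<1$, take $k=1$. The second term is $R^2$. The first is at least $T^2$, because $t\mapsto t\ln(e+m/t)$ is increasing.

Finally, $h\le\sigma$ gives $D\gtrsim\mathcal R^2/\sigma^2\ge C_0^2r$. So $D\ge3r$ when $C_0$ is large enough. ∎

### C. Transformer Layers

The next bound allows any group of moderate order and any public offset. It therefore applies to a DPSGD update from pretrained weights.

**Theorem 2.** *Let $d\ge3r$, let $G$ be a group of orthogonal $d\times d$ matrices with $|G|\le2^{d/10}$, and let $W\in\mathbb R^d$. Every $(\varepsilon,\delta)$-DP mechanism satisfies*
$$\sup_X\mathbb E\operatorname{dist}_G\big(\mathcal M(X),W+f(X)\big)\gtrsim\min\{R,\sigma\sqrt d\}.$$

*Proof.* Apply Lemma 4 to $x_\theta=h\theta$, with $D=d$ and $h=\min\{\sigma/21,R/\sqrt d\}$. Let $g\in G$ minimize $\|gY-W-x_\theta\|$, and let $x_{\hat\theta}$ be a vertex nearest to $gY-W$. Then $\|x_{\hat\theta}-x_\theta\|\le2\operatorname{dist}_G(Y,W+x_\theta)$. So the expected error is at least $h\sqrt d/80$. ∎

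In the MLP and attention permutations of [16, Theorems 3 and 4], each permuted index owns at least $2d_{\rm model}$ weights. With the BERT-base widths $768$ and $3072$, this gives $\log_2|G|\le d\log_2(3072)/1536<d/100$. Theorem 2 therefore applies. We have not optimized its constant.

### D. The Shuffled Gaussian

The shuffled Gaussian with noise $\tau$ outputs $\Pi f(X)+\tau Z$, where $\Pi$ is a uniform row permutation and $Z$ is standard Gaussian.

**Theorem 3.** *Let $R\ge c$.*

*(i) The shuffled Gaussian is $(\varepsilon,\delta)$-DP if and only if $\tau\ge\sigma$. This holds for every group of coordinate permutations.*

*(ii) Let $m\ge4$ and $\tau\ge\sigma$. Every estimator computed from the shuffled Gaussian has worst-case expected error $\gtrsim\min\{R,\sigma\sqrt m\}/\ln^3m$ in $\operatorname{dist}$.*

*Proof.* (i) Sufficiency follows by post-processing. For necessity, let $u=\mathbf 1/\sqrt d$. Take adjacent datasets with query values $x_0\pm cu/2$, where $\|x_0\|\le c/2$. Every permutation fixes $u$. The inner product of the output with $u$ is therefore Gaussian with variance $\tau^2$, and its two means differ by $c$. Hence $\tau\ge\sigma$.

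(ii) Let $b\ge3$ be the least integer with $b!\ge m^2$. Then $b\le m$ and $b\lesssim\ln m$. Put $t=\min\{1,R/(\tau\sqrt m)\}$. For $\phi\in\{0,\pi/b\}$, define
$$u^\phi=t\tau\sqrt{2/b}\,\big(\cos(2\pi i/b+\phi)\big)_{i=1}^b.$$
Let the first column of $x^\phi$ contain $\lfloor m/b\rfloor$ copies of $u^\phi$, and let all other entries be zero. Then $\|x^\phi\|\le R$.

Apply a uniform cyclic shift to $u^\phi$ and add $\mathcal N(0,\tau^2I_b)$. Let $F_\phi$ be the density of the result relative to $\mathcal N(0,\tau^2I_b)$. Under this reference measure,
$$\mathbb E F_\phi F_{\phi'}=\frac1b\sum_{i=1}^b\exp\big(t^2\cos(2\pi i/b+\phi-\phi')\big).$$
Expand the exponential. For $l<b$, the average of $\cos^l(2\pi i/b+\phi-\phi')$ does not depend on $\phi-\phi'$. Therefore
$$\mathbb E(F_0-F_{\pi/b})^2\le4\sum_{l\ge b}1/l!\le8/b!.$$
The total variation distance is at most $\sqrt2/m$ for one block, and at most $\sqrt2/b<1/2$ for all blocks with independent shifts. A final uniform row permutation produces the shuffled Gaussian and cannot increase this distance.

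The matrix $x^0$ has $\lfloor m/b\rfloor$ entries equal to $t\tau\sqrt{2/b}$. Every entry of $x^{\pi/b}$ is at most $\cos(\pi/b)$ times that value. Since $1-\cos(\pi/b)\ge4/b^2$,
$$\operatorname{dist}(x^0,x^{\pi/b})\ge4t\tau\sqrt m/b^3.$$
By the triangle inequality and the total variation bound, the expected errors on the two inputs sum to at least half this distance. One of them is therefore at least $\min\{R,\tau\sqrt m\}/b^3$. ∎

In part (i), $x_0$ may have distinct entries. Excluding constant vectors, as the proof of [16, Theorem 6] does, therefore does not permit any reduction of the noise.

## VII. Conclusion

For one norm-bounded release in the stated parameter range, permutation symmetry is worth at most a factor of order $(m/\ln(e+m))^{1/(n+2)}$ in error. For $n\ne2$, adding Gaussian noise to invariant features attains this factor. Shuffling noisy weights falls polynomially short of it for fixed $n$, and at Transformer widths only a constant factor is available to any mechanism. We leave open the logarithmic gap at $n=2$, efficient decoding, and the consequences for test accuracy over many training steps.

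## References

[1] M. Abadi et al., "Deep learning with differential privacy," CCS, 2016.

[2] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," ICML, 2018.

[3] M. Boedihardjo, T. Strohmer and R. Vershynin, "Private measures, random walks, and synthetic data," arXiv:2204.09167.

[4] M. Boedihardjo, T. Strohmer and R. Vershynin, "Metric geometry of the privacy-utility tradeoff," arXiv:2405.00329.

[5] S. Dereich, M. Scheutzow and R. Schottstedt, "Constructive quantization: Approximation by empirical measures," Ann. Inst. H. Poincaré Probab. Statist., 2013.

[6] C. Dwork and A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[7] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," Probab. Theory Relat. Fields, 2015.

[8] M. Hay, V. Rastogi, G. Miklau and D. Suciu, "Boosting the accuracy of differentially private histograms through consistency," PVLDB, 2010.

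[9] Y. He, R. Vershynin and Y. Zhu, "Algorithmically effective differentially private synthetic data," COLT, 2023.

[10] G. Luise and G. Savaré, "Contraction and regularizing properties of heat flows in metric measure spaces," Discrete Contin. Dyn. Syst. S, 2021.

[11] P. Manurangsi, "Tight bounds for differentially private anonymized histograms," SOSA, 2022.

[12] A. Nikolov, K. Talwar and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[13] P. Rigollet and J. Weed, "Uncoupled isotonic regression via minimum Wasserstein deconvolution," arXiv:1806.10648.

[14] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," J. Privacy and Confidentiality, 2016.

[15] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[16] J. Yang, Z. Ji and L. Xiang, "Weights shuffling for improving DPSGD in Transformer-based models," arXiv:2407.15414.

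## Appendix

### A. Proof of Theorem 1(i) for $n=1$

We use the entropy bound for monotone functions [15, Theorem 2.7.5], in the following form. For $k\ge1$, the monotone sequences of length at most $N$ with values in $[-b,b]$ have, for each fixed length, a Euclidean net of radius $b\sqrt N/k$ and size $e^{O(k)}$.

If $k_*<1$, then $R\le T$ by (4), and (3) suffices. Otherwise let $k=\lceil k_*\rceil$. Let $z$ be $f(X)$ sorted in nonincreasing order. Sorting is 1-Lipschitz, so $Y=z+\sigma Z$ is $(\varepsilon,\delta)$-DP. It remains to estimate $z$ from $Y$.

Call $\min\{t,m+1-t\}$ the *depth* of the index $t$. At depths at most $k$, use $Y_t$ itself. This costs at most $2k\sigma^2$ in expected squared error.

Group the remaining indices, if any, by depth in $(2^ik,2^{i+1}k]$ for $0\le i<J$. By (4), $J\lesssim\ln(e+m/k)\lesssim\Lambda$. Group $i$ consists of two intervals, each of length at most $2^ik$.

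Let $b_i$ be the $(2^ik)$-th largest of $|z_1|,\dots,|z_m|$. Monotonicity gives $|z_t|\le b_i$ on group $i$, and $\sum_i2^ikb_i^2\le2R^2$. The positive integers
$$w_i=1+\lfloor J2^ikb_i^2/R^2\rfloor$$
therefore sum to at most $3J$. There are at most $8^J$ such sequences.

Given $(w_i)$, each interval of group $i$ has a net of squared radius $w_iR^2/(Jk^2)$ and size $e^{O(k)}$. Take the product over intervals and the union over $(w_i)$. This gives a net for the remaining coordinates with squared radius $O(R^2/k^2)$ and size $e^{O(kJ)}$. Project onto it. By Lemma 1(a) and (4), the total expected squared error is
$$O(R^2/k^2+\sigma^2k\Lambda)=O(T^2).\qquad∎$$

### B. Proof of Corollary 1

By Theorem 1, it suffices to maximize
$$\frac{\min\{R,\sigma\sqrt{mn}\}}{\mathcal R}=\max\Big\{1,\frac{\min\{R,\sigma\sqrt{mn}\}}T\Big\}$$
over $R$. The ratio $R/T$ increases with $R$, because $\Lambda$ decreases. The quantity $T$ also increases with $R$, because $t\mapsto t\ln(e+m/t)$ is increasing. The maximum is therefore attained at $R=\sigma\sqrt{mn}$, where $R/T=(mn/\Lambda)^{1/(n+2)}$.

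At this radius, concavity gives
$$\ln(e+m)\ge\Lambda\ge\ln\!\big(e+m^{2/(n+2)}/n\big)\ge\frac{2\ln(e+m)}{n(n+2)}.$$
The $(n+2)$-th root of a fixed polynomial in $n$ is bounded. Hence the maximum has order $(m/\ln(e+m))^{1/(n+2)}$. ∎
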